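# On Worst-Case Posterior Rates of Nonparametric Normal Mixtures With a Given Prior Guess

Claude

*Autonomous unpublished manuscript*

Successive consistency theorems for normal location mixtures have relaxed the tail condition on the prior guess at the mixing distribution, first from exponential decay to a finite mean and then further. We show that this relaxation does not extend to rates of convergence. Let the standard deviation be bounded, with a prior that decays exponentially at 0, and let the prior concentrate around the true density at rate $n^{-(1-\beta)/2}$, where $0<\beta<1$. If the prior guess has a positive continuous density with power-law tails, then the worst-case $L_1$ rate of the posterior, over all mixing priors with that guess and all such true densities, is of exact order $(\log n)^{-1/\beta}$. Suppose instead that the guess has tails $\exp(-|\theta|^q)$, $q\le2$, and that the prior on the standard deviation has lower tail $\exp(-\sigma^{-p})$, $p\ge1$. Then the concentration rate is guaranteed in Hellinger distance, up to logarithms, if and only if $1/p+(1-\beta)/q\le1$, and we find the exact exponent otherwise. The lower bounds hold at a fixed true density along a subsequence of sample sizes. Logarithmic slowness occurs even for a suitably chosen beta–Stacy mixture.

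KEY WORDS: Bayesian nonparametrics; Beta–Stacy process; Density estimation; Goodness-of-fit test; Heavy tails; Lower bound; Normal mixture model; Posterior contraction rate.

## 1. INTRODUCTION

Positive prior mass on Kullback–Leibler neighborhoods of the true density $f_0$ makes a posterior weakly consistent (Schwartz 1965). It does not make it $L_1$ consistent, because the posterior may favor rapidly oscillating densities (Barron, Schervish, and Wasserman 1999). For normal mixtures, the usual remedy restricts two tails: that of the prior guess $P_0$ at the mixing distribution, and that of the prior on the standard deviation near 0.

Ghosal, Ghosh, and Ramamoorthi (1999) required both tails to be exponentially light, and linked them by a third condition. Lijoi, Prünster, and Walker (2005) asked only that $P_0$ have a finite mean, dropped the link, and allowed any prior on the mixing distribution. Bariletto and Walker (2026, thm. 3) removed the condition on $P_0$ altogether, given a logarithmic moment of $f_0$ and slightly faster decay for the standard deviation. For consistency, then, the tail of $P_0$ is essentially irrelevant.

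Rates are obtained from a quantitative support condition, together with an entropy or summability bound (Ghosal, Ghosh, and van der Vaart 2000; Walker, Lijoi, and Prünster 2007; Xing 2008). For mixtures, the available results are mainly upper bounds for particular priors, above all the Dirichlet process. See Shen, Tokdar, and Ghosal (2013) and, on tail assumptions, Canale and De Blasi (2017) and Naulet and Rousseau (2017). A distinctive feature of the theorem of Lijoi et al. (2005) is that the mixing prior enters only through $P_0$. We know of no result that identifies the rate which hypotheses of this kind can guarantee.

In this article we find that rate for power-law tails, and for Weibull tails whenever it falls polynomially short of the prior concentration rate. A power-law guess can turn a polynomial concentration rate into a logarithmic posterior rate, however many moments it has. Among Weibull tails, the link imposed by Ghosal et al. (1999) is the exact boundary for preserving all polynomial Hellinger rates up to logarithms. We also exhibit logarithmic slowness for a beta–Stacy mixture, one of the models to which Lijoi et al. applied their theorem. None of our lower bounds concerns the Dirichlet process itself.

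Section 2 describes the model, states the results, and illustrates them. Section 3 contains the proofs.

## 2. THE RATE RESULTS

### 2.1 The Model and the Prior Concentration Rate

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. The prior $\Pi$ is the law of $\phi_\sigma*\tilde P$, where $\tilde P\sim\Lambda$ is a random probability measure on $\mathbb R$ and, independently, $\sigma\sim\mu$ takes values in $(0,M]$. The prior guess is $P_0=E\tilde P$. The data are iid from $f_0$, and $\Pi_n$ is the posterior after $n$ observations. Limits of posterior probabilities are in probability under $f_0$.

Write $K(f,g)=\int f\log(f/g)$ and $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$, so that $h^2(f,g)\le\|f-g\|_1$. The measures with densities $f$ and $f_0$ are $F$ and $F_0$. Positive constants $c,C$ may change from line to line.

Throughout, $R$ is one of the functions
$$R(t)=t^\beta\quad(0<\beta<1),\qquad R(t)=(\log t)^\kappa\quad(\kappa>1),$$
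and $\varepsilon_n=\{R(n)/n\}^{1/2}$. The prior *concentrates at rate $\varepsilon_n$* around $f_0$ if, for some $C$ and all large $n$,
$$\Pi\{f:K(f_0,f)\le C\varepsilon_n^2\}\ge\exp(-Cn\varepsilon_n^2).\tag{1}$$
Under (1) alone, the pseudoposterior formed from the square root of the likelihood has squared Hellinger risk $O(\varepsilon_n^2)$ (Zhang 2006). Thus, in every example below, the same prior and data do allow estimation at rate $\varepsilon_n$.

For upper bounds we assume that, for some $p\ge1$,
$$\mu\{\sigma<s\}\le C\exp(-cs^{-p}),\qquad s>0.\tag{2}$$
Condition (b) of Lijoi et al. (2005) implies (2) with $p=1$.

### 2.2 Matching Upper and Lower Bounds

Put $r_n(c)=1/R^{-1}(c\log n)$. For the two choices of $R$, this equals $(c\log n)^{-1/\beta}$ and $\exp\{-(c\log n)^{1/\kappa}\}$, respectively.

**Theorem 1.**

(i) Suppose that $P_0$ has a finite absolute moment of some positive order and that (1) and (2) hold. Then, for some $c>0$,
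$$\Pi_n\{\|f-f_0\|_1>r_n(c)\}\to0.$$

(ii) Let $P_0$ have a density bounded below by $c(1+|\theta|)^{-A}$ for some $c,A>0$, and let $\mu$ be any distribution on $(0,M]$. There are a prior $\Lambda$ on discrete distributions with prior guess $P_0$ and a density $f_0$ satisfying (1) such that, along a subsequence and for some $c'>0$,
$$\Pi_n\{h^2(f,f_0)\le c'r_n(1)\}\to0.$$
This $f_0$ is a location mixture of normals with fixed variance.

For Weibull tails, the relevant exponent is
$$\zeta=\frac{2-\beta-\beta/p}{2+\beta/q}\in(0,1).$$

**Theorem 2.** Let $R(t)=t^\beta$, $p\ge1$, and $0<q\le2$.

(i) Suppose that $P_0\{|\theta|>t\}\le C\exp(-ct^q)$ for all $t>0$ and that (1) and (2) hold. Then, for some $C'$, the posterior probability that both
$$\|f-f_0\|_1\le(\log n)^{C'}\max(\varepsilon_n,n^{-\zeta}),\qquad h(f,f_0)\le(\log n)^{C'}\max(\varepsilon_n,n^{-\zeta/2})$$
tends to 1.

(ii) Let $P_0$ have a density bounded below by $c\exp(-A|\theta|^q)$, and let $\mu(0,s]\ge\exp(-Cs^{-p})$ for all small $s$. There are a prior $\Lambda$ on discrete distributions with prior guess $P_0$ and a density $f_0$ satisfying (1) such that, along a subsequence and for some $c'>0$,
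$$\Pi_n\{h^2(f,f_0)\le c'n^{-\zeta}(\log n)^{-3}\}\to0.$$

Both lower bounds remain true with $\|f-f_0\|_1$ in place of $h^2$. Comparing $\zeta$ with $1-\beta$ gives the following.

**Corollary 1.** Let $P_0$ and $\mu$ satisfy the tail assumptions of both parts of Theorem 2. Then (1) implies the Hellinger rate $\varepsilon_n$ up to a power of $\log n$, for every $f_0$ and every $\Lambda$ with prior guess $P_0$, if and only if
$$\frac1p+\frac{1-\beta}q\le1.$$
This holds for all $\beta\in(0,1)$ if and only if $1/p+1/q\le1$.

The sieve of Ghosal et al. (1999) truncates locations at order $n^{1/q}$ and scales at order $n^{-1/p}$, and requires the ratio to be $O(n)$. Apart from constants, this is the last inequality of Corollary 1.

### 2.3 Illustrations

Give $\sigma^{-2}$ a gamma prior conditioned on $\sigma\le M$, so that $p=2$. Consider the familiar concentration rate $n^{-2/5}$, for which $\beta=1/5$.

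- A normal prior guess preserves this rate, up to logarithms, for every $\Lambda$. The pair $(p,q)=(2,2)$ lies exactly on the boundary $1/p+1/q=1$.
- A Laplace guess lowers the worst-case Hellinger exponent from $2/5$ to $17/44$.
- A Student guess, with any number of degrees of freedom, has worst-case $L_1$ rate $(\log n)^{-5}$.

With a Student guess, even the nearly parametric concentration rate $(\log n)/\sqrt n$ guarantees only $\exp(-c\sqrt{\log n})$, which is slower than every power of $n$.

The priors in Theorems 1 and 2 are built for the purpose, so it is natural to ask for an example in a standard class. Let $u=1/100$. For $i\ge0$, let $U_i$ be uniform on $I_i=[2^i,2^{i+1})$, and put $i_k=10^k$. Define
$$P_0=\sum_{i\ge0}(1-u)u^iU_i,\qquad F_0=\sum_{k\ge0}(1-u)u^kU_{i_k}.$$
Set $\tau_i=2^{21i/20}$ for $i\in\{i_0,i_1,\dots\}$ and $\tau_i=1$ otherwise.

**Theorem 3.** Let $\tilde P$ be the beta–Stacy process (Walker and Muliere 1997) with this prior guess $P_0$ and with precision function $\tau_iu^{-i}$ on $I_i$. Let $\mu$ be as at the start of this subsection. Then $P_0$ has six finite moments, and (1) holds with $R(n)=n^{83/84}$. Nevertheless, along $n=2^{i_k/2}$,
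$$\Pi_n\{\|f-f_0\|_1\le(\log n)^{-2}/20\}\to0.$$

We have not tried to optimize the numerical exponents.

Our proofs do not use the summability criterion (5) of Lijoi et al. (2005), because their hypotheses do not imply it. To see this, with probability $\pi_j\propto4^{-j}$ let $\tilde P$ be uniform on $2^j$ points, one chosen by a fair coin from each pair $\{40Ml,40Ml+20M\}$, $1\le l\le2^j$. The prior guess has a finite mean. Two selections that differ in over a quarter of the pairs give densities more than $2/5$ apart in $L_1$. By Hoeffding's inequality, a set of diameter at most $2/5$ therefore has probability at most $\exp(-2^j/8)$ given $j$. For large $j$ all these densities are far from $f_0$. Hence any covering $(B_l)$ by such sets of the complement of a small neighborhood of $f_0$ satisfies
$$\sum_l\Pi(B_l)^\alpha\ge\pi_j^\alpha\exp\{(1-\alpha)2^j/8\}\to\infty,\qquad0<\alpha<1.$$
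The step that fails is their entropy bound (6), which is not uniform in $j$. This remark concerns their argument, not the consistency statement.

## 3. THE PROOFS

### 3.1 Preliminary Results

Let $\mathcal D_n=\int\prod_{i\le n}(f/f_0)(X_i)\,\Pi(df)$, and let $E_0$ denote expectation under $f_0$. The first lemma is the standard argument of Schwartz (1965). It applies equally to sets of underlying parameters.

**Lemma 1.**

(i) If $\int f^{\otimes n}\,\Pi(df)\ge\pi g$ for a density $g$ on $\mathbb R^n$, then
$$E_0\log_+(1/\mathcal D_n)\le\log(1/\pi)+K(f_0^{\otimes n},g)+1.$$
In particular, this expectation is at most $n\delta-\log\Pi\{K(f_0,f)\le\delta\}+1$ for every $\delta>0$.

(ii) Let $b_n\to\infty$ and $E_0\log_+(1/\mathcal D_n)=o(b_n)$. Suppose that tests $\psi_n$ satisfy $E_0\psi_n\to0$, and that $E_f(1-\psi_n)\le Ce^{-cb_n}$ for all $f\in A_n$ outside a set of prior mass at most $Ce^{-cb_n}$. Then $\Pi_n(A_n)\to0$.

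*Proof.* Part (i) follows from $E_0\log_+(g/f_0^{\otimes n})\le1$ and convexity of $K$. For (ii), Fubini's theorem gives $E_0\{(1-\psi_n)\mathcal D_n\Pi_n(A_n)\}\le2Ce^{-cb_n}$. Now apply Markov's inequality. ∎

Entropy methods test an $N$-dimensional alternative with error $e^{-b}$ at squared distance $(b+N)/n$. To reach the exponent $\zeta$, we need $\sqrt{Nb}$ in place of $N$. Diakonikolas, Gouleakis, Peebles, and Price (2018) found this dependence for total variation, and Daskalakis, Kamath, and Wright (2018) treated Hellinger distance at fixed confidence. We prove the version we need, using a variant of the statistic of Acharya, Daskalakis, and Kamath (2015).

Given disjoint sets $J_1,\dots,J_N$, put $d^2(f,g)=\sum_j\{(\int_{J_j}f)^{1/2}-(\int_{J_j}g)^{1/2}\}^2$. Note that $d\le h$.

**Lemma 2.** There is a universal $C_0$ such that, for every $b\ge1$, some randomized test $\psi$ has $E_0\psi\le2/b+2/n$ and
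$$E_f(1-\psi)\le e^{-b}\quad\text{whenever}\quad nd^2(f,f_0)\ge C_0(b+\sqrt{Nb}).$$

*Proof.* If $N<b$, add empty sets until $N=\lceil b\rceil$. Put $t=\sqrt{b/N}\le1$. Use a Poisson$(n/2)$ number of observations, and reject if this number exceeds $n$. This adds at most $2/n$ to the first error and nothing to the second. We may therefore work with independent Poisson counts $Y_j$, with means $\lambda_j$ under $f_0$ and $\nu_j$ under $f$. Reject if $\sum_jZ_j>\sqrt{Nb}$, where
$$Z_j=\frac{(Y_j-\lambda_j)^2-Y_j}{\lambda_j+t}.$$
Drop the index $j$. Because $Y$ is a nonnegative integer, $Z\ge-2$. Moreover,
$$D:=EZ=\frac{(\nu-\lambda)^2}{\lambda+t},\qquad\operatorname{var}Z=\frac{2\nu^2+4\nu(\nu-\lambda)^2}{(\lambda+t)^2}.$$
Under $f_0$ the mean is 0 and the variance is at most 2, so Chebyshev's inequality bounds the first error.

Put $\Delta=(\sqrt\nu-\sqrt\lambda)^2$. We claim that, for $\xi=c_0t$ and a small universal $c_0\le1$,
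$$Ee^{-\xi Z}\le\exp(17t^2-\xi\Delta/32).\tag{3}$$

Suppose first that $\Delta$ exceeds a large constant $\Delta_0\ge8$. Chernoff's bound gives $\Pr(|\sqrt Y-\sqrt\nu|\ge x)\le2e^{-x^2}$. So, outside an event of probability at most $2e^{-\Delta/4}$, we have $y:=(\sqrt Y-\sqrt\lambda)^2\ge\Delta/4$, and then
$$Z\ge\frac{(y-1)(\sqrt Y+\sqrt\lambda)^2}{\lambda+t}\ge\frac{y-1}2\ge\frac\Delta{16}.$$
Thus $Ee^{-Z}\le e^{-\Delta/16}+2e^{2-\Delta/4}\le e^{-\Delta/32}$, and Jensen's inequality gives (3).

If $\Delta\le\Delta_0$, then $\nu\le2\lambda+2\Delta_0$, so both $D$ and $\nu/(\lambda+t)$ are at most $C/t$. Using $\nu^2\le2\lambda^2+2(\nu-\lambda)^2$, we get $EZ^2\le4+CD/t$. Since $e^{-\xi Z}\le1-\xi Z+4\xi^2Z^2$, a small $c_0$ gives $Ee^{-\xi Z}\le\exp(16\xi^2-\xi D/2)$. Also $\Delta\le2D$ if $\max(\nu,\lambda)\ge t$, and $\Delta\le t$ otherwise. This proves (3).

By independence, the second error is at most $\exp\{18b-c_0tnd^2(f,f_0)/64\}$. Because $t\sqrt{Nb}=b$, the lemma follows. ∎

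We next show that binning loses little for normal mixtures. Let $f$ be a mixture with $\sigma\ge s\ge1/n$. Splitting $\phi_\sigma'(y)$ at $|y|=\sigma\log n$ shows that, for each fixed $B$ and all large $n$,
$$|f'|\le s^{-1}(\log n)(f+n^{-B}).\tag{4}$$

**Lemma 3.** Fix $B>0$. For large $n$, all $s\in[1/n,1]$, and all $T\in[1,n^B]$, there is a partition of $[-T,T]$ into at most $C(T/s)(\log n)^4$ intervals such that
$$\int_{-T}^T(\sqrt f-\sqrt g)^2\le Cd^2(f,g)+1/n$$
for all normal mixtures $f,g$ with standard deviations at least $s$.

*Proof.* Put $\epsilon=n^{-B-2}$, $v=f-g$, and $\rho=f+g+2\epsilon$. Divide $[-T,T]$ into $\lceil2T(\log n)/s\rceil$ equal intervals $W$. By (4), $\rho$ varies by a factor of at most $e$ on each $W$.

Let $k=\lceil\log n\rceil$. Fourier inversion gives $\|\phi_\sigma^{(k)}\|_\infty\le k!\,s^{-k-1}$. So, on $W$, the function $v$ is within $2n(\log n)^{-k}\le\epsilon$ of a Taylor polynomial $Q$ of degree less than $k$. With $\|\cdot\|$ the norm of $L_2(W)$, the Markov and Nikolskii inequalities give
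$$\|Q'\|_\infty\le2k^2|W|^{-1}\|Q\|_\infty\le2k^3|W|^{-3/2}\|Q\|.$$
Cut $W$ into $4k^3$ equal bins, and let a bar denote averaging over bins. Then $\|Q-\bar Q\|\le\|Q\|/2$, whence $\|v\|\le2\|\bar v\|+3\epsilon|W|^{1/2}$.

Since $(\sqrt f-\sqrt g)^2\le v^2/(f+g)\le v^2/\rho+2\epsilon$, it follows that
$$\int_W(\sqrt f-\sqrt g)^2\le C\sum_{J\subset W}\frac{(\int_Jv)^2}{\int_J(f+g)}+C\epsilon|W|.$$
Each fraction is at most twice the corresponding term of $d^2(f,g)$. Sum over $W$. ∎

### 3.2 Proof of the Upper Bounds

In this subsection and the next, $H(t)=\log(2+t)$ for Theorem 1 and $H(t)=1+t^q$ for Theorem 2.

*The tail of $f_0$.* Because $\sigma\le M$ and $q\le2$, the prior predictive distribution gives $\{|x|>T\}$ mass at most $Ce^{-cH(T)}$. Let $\bar f$ be the prior average of $f$ over the set in (1). Then
$$K(f_0,\bar f)\le CR(n)/n,\qquad\bar m:=\int_{|x|>T}\bar f\le Ce^{CR(n)-cH(T)}.$$
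With $m=F_0\{|x|>T\}$, we also have $K(f_0,\bar f)\ge m\log(m/\bar m)-m$. If $m\ge1/n$, these inequalities force $H(T)\le CR(n)$, since $\log n=O(R(n))$. Hence, for a large $C_1$ and all $y\ge2$,
$$F_0\{|x|>T(y)\}\le1/y,\qquad\text{where }H(T(y))=C_1R(y).\tag{5}$$

*The error on a window.* Put $b=R(n)\log n$ and $s=b^{-1/p}$. Lemma 1(i) gives $E_0\log_+(1/\mathcal D_n)=o(b)$, and (2) gives $\mu\{\sigma<s\}\le Ce^{-cb}$. In particular, the set in (1) contains a mixture $g$ with $\sigma\ge s$, and $h^2(g,f_0)\le C\varepsilon_n^2$.

For $T\in[1,n^B]$, apply Lemma 2 to the bins of Lemma 3 together with $\{|x|>T\}$. By Lemma 1(ii), with posterior probability tending to 1, both $\sigma\ge s$ and $d^2(f,f_0)\le Ce(T)$, where
$$e(T)=n^{-1}\{b+(Tb^{1+1/p})^{1/2}(\log n)^2\}.$$
Lemma 3, applied to $f$ and $g$, and the triangle inequality then give
$$\int_{-T}^T(\sqrt f-\sqrt{f_0})^2\le Ce(T),\qquad F\{|x|>T\}\le2F_0\{|x|>T\}+Ce(T).\tag{6}$$
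Because $(\log n)/b\to0$, the tests can be combined, so that (6) holds simultaneously for any $O(\log n)$ prescribed values of $T$. We also use
$$\|f-f_0\|_1=2\int(f_0-f)_+,\qquad\int_S(f_0-f)_+\le2\Big\{F_0(S)\int_S(\sqrt f-\sqrt{f_0})^2\Big\}^{1/2}.\tag{7}$$

*Theorem 1(i).* Take $T=n/R(n)$. Then $e(T)\le C(\log n)^3\varepsilon_n$, which is polynomially small. Also $H(T)\ge c\log n$, so (5) gives $F_0\{|x|>T\}\le r_n(c)$ for some $c$. By (6) and (7), $\|f-f_0\|_1\le3r_n(c)$ for large $n$. Decreasing $c$ absorbs the factor 3.

*Theorem 2(i).* Here $T(y)\le Cy^{\beta/q}$, and the definition of $\zeta$ gives
$$e(T(y))\le(\log n)^C\{\varepsilon_n^2+n^{-\zeta}(yn^{-\zeta})^{\beta/(2q)}\}.\tag{8}$$
Use $y=2^i$ for $1\le i\le i^*=\lceil\log_2n^\zeta\rceil$. The Hellinger bound follows from (5), (6), and (8) at $i=i^*$.

For the $L_1$ bound, apply (7) to the first window and to the differences of successive windows. The $i$th of these sets has $F_0$ mass at most $2^{1-i}$, so
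$$\|f-f_0\|_1\le2n^{-\zeta}+C\sum_{i\le i^*}\{2^{-i}e(T(2^i))\}^{1/2}.$$
The function $y^{-1}n^{-\zeta}(yn^{-\zeta})^{\beta/(2q)}$ is monotone in $y$. At $y=2^{i^*}$ it is $O(n^{-2\zeta})$. At $y=2$ it is $O(n^{\beta(1+1/p)/2-1})=O(\varepsilon_n^2)$, because $p\ge1$. This completes the proof. ∎

### 3.3 Proof of the Lower Bounds

The true density has long remote *blocks* and small *markers*. At stage $k$, the prior makes it much cheaper to fit the $k$th marker with a density that oscillates on the $k$th block than with one that does not. The sample detects the marker, whereas the oscillation costs little likelihood. The marker also forces $\sigma$ to be small, so that the kernel cannot smooth the oscillation away. Random oscillations of this kind come from Barron et al. (1999) and from lower bounds for testing (Paninski 2008).

**Step 1: Parameters.** Choose $A\ge2$ so large that $P_0$ dominates a positive multiple of the density $w(\theta)\propto e^{-AH(|\theta|)}$. Define the following functions of $n$.

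| | $b$ | $s$ | $m$ | $a$ | $z$ |
|---|---|---|---|---|---|
| Theorem 1 | $\log n$ | $M$ | $r_n(1)$ | $n^2$ | $n^2$ |
| Theorem 2 | $n^\beta(\log n)^{-3}$ | $b^{-1/p}$ | $n^{-\zeta}(\log n)^{-3}$ | $m^{-\beta/q}$ | $(\log n)^{2/q}$ |

In both cases put $t=n/(\log n)^2$ and $\eta=R(t)/n$. Substitution shows that, for large $n$,
$$\log n+H(a)+H(z)+|\log s|-\log\mu(0,s]+n^2m^2s/a\le Cb,\qquad b=o(R(t)),\tag{9}$$
$$H(a)\le CR(1/m),\qquad H(z)+|\log s|\le C(\log n)^2,\tag{10}$$
$$m,\eta\ge1/n,\qquad a,z\ge\log n,\qquad\int_{|\theta|>z/2}w=o(1/n).\tag{11}$$
The value of $\zeta$ enters through $n^2m^2/a\le n^{\beta(1+1/p)}(\log n)^{-6}\le b^{1+1/p}$.

A subscript $k$ denotes evaluation at $n_k$. Put $\bar R(y)=R(y)/y$, which eventually decreases to 0. Take $n_1$ large, and let $n_k$ grow so fast that:

- $m_k$ decreases and $\sum_k(m_k+\eta_k)<1/2$;
- $a_{k+1}\ge4a_k$ and $z_{k+1}\ge4z_k$;
- $\log n_{k+1}\ge R(n_k)$;
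- $\bar R(1/m_{k+1})$ and $\bar R(t_{k+1})$ are at most $1/(2n_k)$.

Let $\chi_k$ be the uniform density on $[a_k,2a_k]$. With $m_0$ the remaining mass, define
$$f_0=m_0\phi_{2s_1}+\sum_{k\ge1}m_k\,\phi_{2s_1}*\chi_k+\sum_{k\ge1}\eta_k\,\phi_{2s_k}(\cdot+z_k).$$
The first sum contains the blocks and the second the markers. In Theorem 1, every kernel is $\phi_{2M}$.

**Step 2: Approximating mixing densities.** For each integer $n\ge t_1$, let $k(n)=\max\{k:t_k\le n\}$. By the pigeonhole principle, there is a compact interval $S_n\subset(0,s_{k(n)}]$ of length at most $s_{k(n)}/n$ with
$$\mu(S_n)\ge\mu(0,s_{k(n)}]/(2n).$$
Fix $\sigma_n\in S_n$.

Form a density $g_n$ from $f_0$ as follows. Retain the central term, the blocks with $m_j\ge1/n$, and the markers with $t_j\le n$. Reduce the kernel variance of each retained term by $\sigma_n^2$. Replace every other term by the multiple of $w$ having the same mass. At $n=n_k$, the retained blocks and markers are exactly those with $j\le k$.

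We have $H(x+y)\le4H(x)+4H(y)$. Hence, for $s\le s_1$ and $3s^2\le v^2\le4s^2$,
$$\phi_v(\theta-y)\le Cs^{-1}e^{4AH(|y|)}w(\theta).$$
When $q=2$, this uses that $s_1$ is small. By (9) and (10), there is a $C_2$ such that
$$g_n\le e^{C_2R(n)}w,\qquad g_{n_k}\le e^{C_2b_k}w.\tag{12}$$

Call $\sigma\in(0,s_{k(n)}]$ *admissible* if $|\sigma-\sigma_n|\le2s_{k(n)}/n$. For such $\sigma$, compare $f_0$ with $\phi_\sigma*g_n$ term by term, using joint convexity of $K$.

A retained term of $f_0$ is $\phi_\sigma$ convolved with the same term with kernel variance reduced by $\sigma^2$. This reduced variance differs from the one in $g_n$ by a factor $1+O(1/n)$. So the two mixing densities have divergence $O(n^{-2})$ per unit mass.

For a replaced term, Jensen's inequality gives $-\log(\phi_\sigma*w)(x)\le CH(|x|)$, and thus
$$K(\phi_{2s}(\cdot-y),\phi_\sigma*w)\le C\{H(|y|)+|\log s|\}.$$
By (10), the sum of the termwise divergences, and hence $K(f_0,\phi_\sigma*g_n)$, is at most
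$$\Delta_n:=C\Big\{n^{-2}+\sum_{m_j<1/n}\bar R(1/m_j)+\sum_{t_j>n}\bar R(t_j)\Big\}.$$
In each series, every term is at most half the preceding one. Therefore
$$\Delta_n\le C\varepsilon_n^2,\qquad\Delta_{n_k}\le C/n_k.\tag{13}$$

**Step 3: Oscillating versions.** Divide $[a_k,2a_k]$ into $N_k=\lfloor a_k/(2200s_k)\rfloor$ equal cells. Given independent fair signs $\omega_l$, let $\Psi_\omega$ equal $\omega_l$ on the left half of cell $l$, equal $-\omega_l$ on its right half, and vanish outside $[a_k,2a_k]$. Put
$$g_{k,\omega}=g_{n_k}+\frac{m_k}{6a_k}\Psi_\omega.$$
On $[a_k,2a_k]$, the $k$th block of $g_{n_k}$ lies between $m_k/(3a_k)$ and $m_k/a_k$. So the perturbation multiplies that block by a factor in $[1/2,3/2]$ with mean 1, independently across cells.

Let $n=n_k$, and let $\sigma$ be admissible. Represent each observation by the label of its term and by its mixing location if the term is retained, or by its own value otherwise, as in Step 2. Call a location from block $k$ a *repeat* if its cell contains an earlier location from that block. The average over $\omega$ of the product of the perturbing factors is at least $2^{-\#\text{repeats}}$. Under $f_0$, the expected number of repeats is at most $n^2m_k^2/N_k$. The data processing inequality, (9), and (13) give
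$$K\big(f_0^{\otimes n},E_\omega(\phi_\sigma*g_{k,\omega})^{\otimes n}\big)\le n\Delta_n+n^2m_k^2/N_k\le Cb_k.\tag{14}$$

**Step 4: The prior.** To *discretize* a density $g$ at level $n$, partition $\mathbb R$ into intervals of length $\ell_n=(\min S_n)/n$. Move the mass of each interval to a single point, drawn from $g$ conditioned on that interval. The resulting random measure $P$ is discrete and has mean $g$.

Since $(|y|+\ell_n)^2\le(1+1/n)y^2+(1+n)\ell_n^2$, every realization satisfies
$$\phi_\sigma*P\ge e^{-2/n}\phi_{\sigma'}*g\qquad(\sigma\in S_n),\tag{15}$$
where $\sigma'=\sigma(1+1/n)^{-1/2}$ is admissible.

The prior $\Lambda$ has three kinds of components.

- For each $n\ge t_1$, it selects the level-$n$ discretization of $g_n$ with probability $c_1e^{-(C_2+2)R(n)}$.
- For each $k\ge1$, it draws $\omega$ and selects the level-$n_k$ discretization of $g_{k,\omega}$ with probability $c_1e^{-(C_2+2)b_k}$.
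- With the remaining probability it selects a point mass $\delta_\theta$.

By (12), for small $c_1$ the first two kinds contribute a mean measure $P_1\le P_0/2$. In the third kind, draw $\theta$ from the normalization of $P_0-P_1$. Then the prior guess is exactly $P_0$.

By (9), $\mu(S_n)\ge e^{-CR(n)}$. Together with (13) and (15), this proves (1). Likewise $\mu(S_{n_k})\ge e^{-Cb_k}$, so (14), (15), and Lemma 1(i) yield
$$E_0\log_+(1/\mathcal D_{n_k})\le Cb_k=o(R(t_k)).\tag{16}$$

**Step 5: The posterior at $n=n_k$.** We split the parameter space into four parts.

(a) *Components $g_n$ with $n\ge t_k$, and $g_{j,\omega}$ with $j>k$.* Their total prior mass is at most $Ce^{-R(t_k)}$.

(b) *Components $g_n$ with $n<t_k$, components $g_{j,\omega}$ with $j<k$, and $g_{k,\omega}$ with $\sigma>10s_k$.* Let $J=[-z_k-2s_k,-z_k+2s_k]$, so that $F_0(J)\ge0.68\eta_k$. In these components, all terms other than marker $k$ contribute $o(1/n_k)$ to $F(J)$, by (11), the spacing of the $z_j$, and $\sigma\le M$. Marker $k$, if present, contributes at most $4s_k\phi_\sigma(0)\eta_k\le0.16\eta_k$. Thus $F(J)\le0.2\eta_k$.

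Reject $f_0$ if fewer than $0.4n_k\eta_k$ observations fall in $J$. Since $n_k\eta_k=R(t_k)$, Chernoff's bound makes both errors at most $e^{-cR(t_k)}$.

(c) *Component $g_{k,\omega}$ with $\sigma\le10s_k$.* Let $E=\{\Psi_\omega=1\}$, a union of $N_k$ intervals. After normalization, the perturbed block has density at most $2/a_k$ and gives $E$ mass $1/2+1/12+o(1)$, uniformly in $\omega$.

Discretization and the kernel move a location by at most $\ell_{n_k}+\sigma|Z|$, where $Z$ is an independent standard normal variable. This bound has mean at most $11s_k$. Hence the probability of crossing an endpoint of $E$ is at most
$$(2/a_k)(2N_k)(22s_k)\le0.04.$$
So $F(E)\ge0.54m_k$ for large $k$. On the other hand, (11) and the spacing of the $a_j$ give $F_0(E)\le0.51m_k$. Therefore $h^2(f,f_0)\ge cm_k$.

(d) *Point masses.* These give normal densities, which form an $L_1$-closed set. The density $f_0$ is not normal, since $F_0[a_k,2a_k]\ge m_k/2\ge e^{-a_k}/2$. So these densities stay a fixed distance from $f_0$.

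By (16) and Lemma 1(ii), the posterior mass of (a) and (b) tends to 0. On (c) and (d), $h^2(f,f_0)\ge cm_k$ for large $k$. This proves Theorems 1(ii) and 2(ii). ∎

### 3.4 Proof of Theorem 3

The moment claim holds because $2^6u<1$. On an interval where its precision is constant, a beta–Stacy process has the same log-survival increments as a Dirichlet process. Since these increments are independent,
$$\tilde P=\sum_iW_i\tilde Q_i,\qquad W_i=V_i\prod_{l<i}(1-V_l).$$
Here $V_i\sim\mathrm{Beta}(\tau_i(1-u),\tau_iu)$, $\tilde Q_i$ is a Dirichlet process with parameter measure $\tau_i(1-u)U_i$, and all these are independent. Put $m_k=(1-u)u^k$. The log-sum inequality gives
$$K(f_0,f)\le\sum_km_k\log(m_k/W_{i_k})+\sum_km_kK(U_{i_k},\phi_\sigma*\tilde Q_{i_k}).\tag{17}$$
Let $\delta$ be a small power of $1/2$, and restrict $\sigma$ to $[\delta/2,\delta]$. This has prior probability at least $\exp(-C\delta^{-2})$.

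**Step 1: The weights.** Let $k^*$ be the least integer with $10^{-k^*}\le\delta$, so that $i_{k^*}\le10/\delta$. Put $v_i=1-u$ for $i\in\{i_0,i_1,\dots\}$ and $v_i=0$ otherwise.

Each event $\{|V_i-v_i|\le\delta^2\}$ has probability at least $c\delta^2$. This is immediate when $\tau_i=1$. Otherwise, the law of $V_i$ is $\mathrm{Beta}(1-u,u)$ tilted by a positive power of $x^{1-u}(1-x)^u$. Tilting increases the probability of every upper level set of this function, and these sets are intervals around $1-u$. So the events for $i\le i_{k^*}$ hold together with probability at least $\exp(-\delta^{-2})$.

On their intersection, $\log(m_k/W_{i_k})\le C\delta$ for $k\le k^*$. The digamma function lies between $\log x-1/x$ and $\log x$, so $-E\log V_i$ and $-E\log(1-V_i)$ are bounded in $i$. Hence the terms with $k>k^*$ in the first sum of (17) have conditional expectation at most $C\sum_{k>k^*}m_ki_k\le C\delta$. The whole sum is nonnegative. By Markov's inequality, it is at most $C\delta$ with probability at least $\exp(-\delta^{-2})/2$.

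**Step 2: The blocks.** Fix $i=i_k$. Write $a=2^i$ and $U=U_i$, and cut $I_i$ into cells $J$ of length $\delta^2$. For any probability measure $Q$ on $I_i$, we claim that
$$K(U,\phi_\sigma*Q)\le C\delta+4\sum_JU(J)\log_+\frac{U(J)}{Q(J)}.\tag{18}$$
Let $\rho_J(x)=\delta^2\inf_{\theta\in J}\phi_\sigma(x-\theta)$ and $\rho=\sum_J\rho_J$. This lower Riemann sum is within $2\delta^2\phi_\sigma(0)\le2\delta$ of $\int_{I_i}\phi_\sigma(x-\theta)\,d\theta$. Thus $1/4\le\rho\le1$ on $I_i$, and $-\int\log\rho\,dU\le C\delta$. Moreover,
$$a\,\phi_\sigma*Q\ge\sum_J\rho_J\,Q(J)/U(J).$$
Jensen's inequality with weights $\rho_J/\rho$, followed by $\int\rho_J\,dU\le U(J)$, proves (18).

The cell masses of $\tilde Q_i$ are normalized iid gamma variables with shape $\alpha=(1-u)a^{1/20}\delta^2\ge\delta^2/2$. We control the sum in (18) in two ways.

(A) Some interval $[x,(1+\delta)x]$ has gamma probability at least $c\delta\min(\alpha,1)\ge c\delta^3$. For $\alpha\le1$, take $x=1$. For $\alpha>1$, cover $[\alpha/2,2\alpha]$ by $C/\delta$ such intervals. If all $a\delta^{-2}$ variables lie in this interval, the sum in (18) is at most $\delta$. That event has probability at least $\exp(-a\delta^{-3})$.

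(B) If $a^{1/20}>2\delta^{-4}$, then $\alpha\ge\delta^{-2}$. For $Y=\tilde Q_i(J)/U(J)$,
$$E\log_+(1/Y)\le-E\log Y+E|Y-1|\le\alpha^{-1}+\alpha^{-1/2}\le2\delta.$$

Use (A) for the blocks with $a\le2^{20}\delta^{-80}$. For all other blocks together, use (B) and Markov's inequality. By (17) and independence,
$$\Pi\{K(f_0,f)\le C\delta\}\ge\exp(-C\delta^{-83}).$$
Taking $\delta\asymp n^{-1/84}$ proves (1).

**Step 3: The denominator.** Let $n=2^{i_k/2}$. Then $I_{i_k}$ has length $a=n^2$, and $\tilde Q_{i_k}$ has total mass parameter $N=(1-u)n^{21/10}$, which exceeds $n^2$ for large $k$. Let $\Pi'$ be the prior obtained by replacing $\tilde Q_{i_j}$ with $U_{i_j}$ for all $j\ge k$.

Expand the likelihood over allocations of the observations to the $\tilde Q_i$. A Pólya urn with mass at least $N$ gives $l$ fresh draws in succession with probability at least $e^{-l^2/N}$. It follows that
$$\int f^{\otimes n}\,d\Pi\ge e^{-1}\int f^{\otimes n}\,d\Pi'.$$
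Under $\Pi'$, only the blocks $j<k$ need (A), and their total length is at most $2n^{1/5}$. Thus $\Pi'\{K(f_0,f)\le C\delta\}\ge\exp(-Cn^{1/5}\delta^{-3})$. With $\delta\asymp n^{-1/5}$, Lemma 1(i) gives
$$E_0\log_+(1/\mathcal D_n)=O(n^{4/5}).\tag{19}$$

**Step 4: The posterior selects a small $\sigma$.** Put $s=n^{-1/6}$ and $\ell=s/(\log n)^2$. Let $J_-=[2-\ell,2)$ and $J_+=[2,2+\ell)$. Then $F_0(J_-)=0$ and $F_0(J_+)=0.495\ell$.

If $\sigma\ge s$, then by (4), $f+n^{-2}$ varies by a factor $1+o(1)$ on $J_-\cup J_+$. Hence either $F(J_-)\ge\ell/5$ or $F(J_+)\le\ell/4$, and $d^2(f,f_0)\ge c\ell$ for these two sets. Since $n\ell/n^{4/5}\to\infty$, Lemmas 1 and 2 and (19) give $\Pi_n\{\sigma\ge s\}\to0$.

**Step 5: A small $\sigma$ resolves the atoms.** In the stick-breaking representation of $\tilde Q_{i_k}$, the mass left after $\lceil6N\rceil$ atoms is $e^{-\Gamma/N}$, where $\Gamma\sim\mathrm{Gamma}(\lceil6N\rceil,1)$. It exceeds $e^{-3}$ with prior probability at most $e^{-cN}$. By (19), this event has vanishing posterior probability.

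Outside this event, let $E$ be the set of points within $3s$ of those atoms. Its length is $O(sN)=o(a)$, so $F_0(E)=o(m_k)$. Suppose that $\sigma<s$.

- If $W_{i_k}\ge m_k/2$, then $F(E)\ge0.9W_{i_k}\ge0.45m_k$.
- If $W_{i_k}<m_k/2$, then $F[a+1,2a-1]\le m_k/2+o(m_k)$, whereas $F_0[a+1,2a-1]=m_k-o(m_k)$.

In both cases, for large $k$,
$$\|f-f_0\|_1\ge0.8m_k=\frac{0.792}{(2\log_2n)^2}>\frac1{20(\log n)^2}.$$
This completes the proof. ∎
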